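\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Ph}{\Phi_{lsc}^{\mathbb{R}}}
\newcommand{\sub}{\partial_{lsc}^{\mathbb{R}}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A short convergence proof of the primal-dual algorithm for abstract convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Bednarczuk and Tran for the Chambolle-Pock algorithm with an abstract convex primal function. After a shift of the dual variable, the iterates are Fej\'er monotone for diagonal norms, and the whole theorem follows from one inequality. The proof allows unbounded quadratic parameters and also applies in the fully abstract convex setting. An example shows that the original statement needs a correction when the linear operator is zero.
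\end{abstract}

\section{Introduction}
Let $X,Y$ be real Hilbert spaces and let $L:X\to Y$ be a bounded linear operator. We study the problem
\begin{equation}\label{SP}
\inf_{x\in X}\sup_{y\in Y}\ \Lag(x,y),\qquad \Lag(x,y):=f(x)+\langle Lx,y\rangle-g^*(y), \tag{SP}
\end{equation}
where $g$ is convex and $f$ is only a supremum of quadratic functions. Building on the abstract proximal operator of \cite{BLT}, Bednarczuk and Tran \cite{BT} adapted the Chambolle-Pock algorithm \cite{CP} to \eqref{SP}. Their primal step carries a variable quadratic parameter $a_n$. Their main result, \cite[Theorem 3.3]{BT}, consists of a bound on the accumulated Lagrangian gap, the boundedness of the iterates, and convergence to a saddle point in finite dimension when $a_n-a_{n+1}\to0$.

\emph{Our aim is to derive all three assertions from a single one-step inequality.}

The only earlier proof we know is the one in \cite{BT}, which follows \cite{CP}. It splits the coupling term, telescopes one part and estimates the remainders by Young's inequality. It then takes limits in the primal and dual conditions separately, and sums a second time to pass from a subsequence to the whole sequence. Two of its steps use more than the stated hypotheses. The squared primal increments are summed against weights that may tend to zero, and the limits are taken assuming that $(a_n)$ converges. Other nonconvex analyses, such as \cite{TCP}, concern critical points under different assumptions.

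Our contribution is a proof in which the coupling term never has to be split. We replace the dual iterate $y_n$ by
\[
p_n=y_n+\tau(Lx_n-Lx_{n-1}),
\]
where $\tau$ is the dual stepsize. A weighted distance from $(x_n,p_n)$ to any saddle point is then nonincreasing. When $(a_n)$ is bounded, and so in every case reached by the argument of \cite{BT}, convergence follows in a few lines and needs no condition on $a_n-a_{n+1}$ (Remark \ref{rem:bounded}). One further use of the same inequality handles unbounded $(a_n)$. The proof hardly uses the linearity of $L$, so it also replaces the separate fourth-order computation behind \cite[Theorem 4.1]{BT}.

The tools come from the convex theory. There, He and Yuan \cite{HY12} interpreted the Chambolle-Pock algorithm as a proximal point method for a non-diagonal metric. We use instead the relative-error viewpoint of Solodov and Svaiter \cite{SS} (see also \cite[Proposition 2.3]{ALN}). For convex $f$ and constant $a_n$, the recursion for $(x_n,p_n)$ is a block-decomposition method of the type studied by Monteiro and Svaiter \cite{MS}. Comparing two consecutive optimality conditions is a standard device, used for instance in \cite{HY15}. The last step is Opial's argument \cite{Op}. Its variable metric version \cite[Theorem 3.3]{CV} requires convergent metrics, whereas ours may be unbounded. None of these results is invoked in the proofs.

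Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:full} applies the proof when $g$ is abstract convex too. Section \ref{sec:ex} gives three examples concerning the hypotheses.

\section{Preliminaries}\label{sec:prelim}
\subsection{$\Ph$-Convex Functions}
The class $\Ph$ consists of the functions $\phi(x)=-a\|x\|^2+\langle v,x\rangle$, identified with the pairs $(a,v)\in\R\times X$. A function $f:X\to(-\infty,+\infty]$ is \emph{$\Ph$-convex} if it is the supremum of its minorants in $\Ph$. We use only that such a function is lower semicontinuous (lsc), so additive constants may equally well be allowed in $\Ph$. For $x'\in\dom f$, we write $\phi\in\sub f(x')$ if $\phi\in\Ph$ and
\[
(\forall x\in X)\qquad f(x)-f(x')\ge\phi(x)-\phi(x').
\]
The symbols $\partial$, $\prox$ and $g^*$ have their usual meaning in convex analysis.

\subsection{Gap Function}
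Let $f$ and $g^*$ be proper and lsc, and put $D=\dom f\times\dom g^*$. For $z=(x,y)\in D$ and $z'=(x',y')\in X\times Y$, set
\[
G(z',z)=\Lag(x',y)-\Lag(x,y').
\]
Then $G$ is antisymmetric on $D\times D$, and $G(\cdot,z)$ is lsc and equal to $+\infty$ outside $D$. The set $S\subset D$ of saddle points of $\Lag$ is given by
\begin{equation}\label{eq:saddle}
\hat z=(\hat x,\hat y)\in S\iff (\forall z\in D)\quad G(\hat z,z)\le0,
\end{equation}
as one sees by taking $z=(x,\hat y)$ and $z=(\hat x,y)$. These two choices are the KKT conditions $(0,-L^*\hat y)\in\sub f(\hat x)$ and $L\hat x\in\partial g^*(\hat y)$.

\section{$\Ph$-Primal-Dual Algorithm}\label{sec:main}
We need only the following part of \cite[Assumption 3.2]{BT}.

\begin{assumption}\label{ass}
The function $f:X\to(-\infty,+\infty]$ is proper and $\Ph$-convex, $g:Y\to(-\infty,+\infty]$ is proper, lsc and convex, $L:X\to Y$ is bounded and linear, and $S\ne\emptyset$.
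\end{assumption}

\begin{algorithm}[H]
\caption{$\Ph$-Chambolle-Pock Algorithm \cite[Algorithm 1]{BT}}\label{alg}
\textbf{Initialize:} $\tau,\sigma>0$, $(x_0,y_0)\in X\times Y$, $x_{-1}=x_0$ and $a_0\ge-1/(2\sigma)$.\\
\textbf{Update:} For $n\in\N$, with the notation $\phi_n=\big(a_n,(\frac1\sigma+2a_n)x_n\big)\in\Ph$,
\begin{itemize}
\item Dual step: $y_{n+1}=\prox_{\tau g^*}\big(y_n+\tau(2Lx_n-Lx_{n-1})\big)$.
\item Primal step: take $x_{n+1}\in\dom f$ and $a_{n+1}\ge-1/(2\sigma)$ such that
\begin{equation}\label{eq:step}
\phi_n-\phi_{n+1}\in\sub\big(\Lag(\cdot,y_{n+1})\big)(x_{n+1}).
\end{equation}
\end{itemize}
\end{algorithm}

Relation \eqref{eq:step} is the primal update as it is defined and used in \cite[(20), (22)]{BT}. It implies that $x_{n+1}$ minimizes $\Lag(\cdot,y_{n+1})+(\frac1{2\sigma}+a_n)\|\cdot-x_n\|^2$, and it also restricts the choice of $a_{n+1}$ (see Example \ref{ex:step}).

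\begin{theorem}[{\cite[Theorem 3.3]{BT}}]\label{thm:main}
Under Assumption \ref{ass}, let $(x_n,y_n,a_n)_{n\in\N}$ be generated by Algorithm \ref{alg}. Put $\theta=\sqrt{\sigma\tau}\|L\|$ and $c_n=\frac1{2\sigma}+a_n$. Suppose that $\theta<1$ and $1+2\sigma a_n>\theta$ for all $n\in\N$.
\begin{enumerate}[label=\roman*.]
\item For all $(x,y)\in X\times Y$ and $N\in\N$,
\begin{align*}
\sum_{n=0}^N\big[\Lag(x,y_{n+1})-\Lag(x_{n+1},y)\big]
\ge{}&\frac{1-\theta}{2\tau}\|y-y_{N+1}\|^2-\frac1{2\tau}\|y-y_0\|^2\\
&+c_{N+1}\|x-x_{N+1}\|^2-c_0\|x-x_0\|^2.
\end{align*}
\end{enumerate}
The number $c=\inf_nc_n\ge\theta/(2\sigma)$ is positive if $L\neq0$. If $L=0$, assume $c>0$ in what follows.
\begin{enumerate}[label=\roman*.,start=2]
\item The sequence $(x_n,y_n)_{n\in\N}$ is bounded.
\item If $X,Y$ are finite dimensional and $a_n-a_{n+1}\to0$, then $(x_n,y_n)_{n\in\N}$ converges to a saddle point.
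\end{enumerate}
\end{theorem}

The proviso for $L=0$ does not appear in \cite{BT}, but (ii) and (iii) are false without it (Example \ref{ex:zero}).

\begin{proof}
Write $\delta_n=c_n-c_{n+1}$ and $u_n=x_{n+1}-x_n$, and set
\[
p_n=y_n+\tau(Lx_n-Lx_{n-1}),\qquad z_n=(x_n,y_n),\qquad w_n=(x_n,p_n).
\]
Equip $X\times Y$ with the norms $\|(x,y)\|_n^2=c_n\|x\|^2+\frac1{2\tau}\|y\|^2$ and their inner products $\langle\cdot,\cdot\rangle_n$.

The dual step says that $Lx_{n+1}-(p_{n+1}-p_n)/\tau\in\partial g^*(y_{n+1})$. Written out at $z=(x,y)\in D$, this inclusion and \eqref{eq:step} read
\begin{align}
\Lag(x_{n+1},y)-\Lag(x_{n+1},y_{n+1})&\le\tfrac1\tau\langle p_{n+1}-p_n,y-y_{n+1}\rangle,\nonumber\\
\Lag(x_{n+1},y_{n+1})-\Lag(x,y_{n+1})&\le2c_n\langle u_n,x-x_{n+1}\rangle+\delta_n\|x-x_{n+1}\|^2.\label{eq:primal}
\end{align}
Their sum is the one-step inequality
\begin{equation}\label{eq:key}
G(z_{n+1},z)\le2\langle w_{n+1}-w_n,z-z_{n+1}\rangle_n+\delta_n\|x-x_{n+1}\|^2.
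\end{equation}
Put $r_n=\|z_{n+1}-w_n\|_n$. By polarization, the right side of \eqref{eq:key} equals
\[
\|z-w_n\|_n^2-\|z-w_{n+1}\|_{n+1}^2+\|z_{n+1}-w_{n+1}\|_n^2-r_n^2.
\]
The stepsize conditions give $\frac\tau2\|L\|^2=\frac{\theta^2}{2\sigma}\le\theta c_n$, so
\begin{equation}\label{eq:error}
\|z_{n+1}-w_{n+1}\|_n^2=\tfrac\tau2\|Lx_{n+1}-Lx_n\|^2\le\theta c_n\|u_n\|^2\le\theta r_n^2.
\end{equation}
Therefore
\begin{equation}\label{eq:fejer}
G(z_{n+1},z)+\|z-w_{n+1}\|_{n+1}^2+(1-\theta)r_n^2\le\|z-w_n\|_n^2.
\end{equation}

For (i), we may assume $z\in D$, since otherwise the left side is $+\infty$. Sum \eqref{eq:fejer} over $n\le N$, discard $r_0,\dots,r_{N-1}$ and use $w_0=z_0$. The claim follows because, by \eqref{eq:error} and the Cauchy-Schwarz inequality,
\[
\frac{1-\theta}{2\tau}\|y-y_{N+1}\|^2
\le\frac{1-\theta}{2\tau}\Big(\|y-p_{N+1}\|+\sqrt{2\tau\theta}\,r_N\Big)^2
\le\frac1{2\tau}\|y-p_{N+1}\|^2+(1-\theta)r_N^2.
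\]

For (ii), take $z\in S$, so that $G(z_{n+1},z)\ge0$. By \eqref{eq:fejer}, the sequence $\|z-w_n\|_n$ is nonincreasing and $\sum r_n^2<\infty$. By \eqref{eq:error}, the numbers $s_n:=\|w_{n+1}-w_n\|_n^2\le4r_n^2$ are summable too. As $c_n\ge c>0$, it follows that $(w_n)$ is bounded, $w_{n+1}-w_n\to0$ and $z_n-w_n\to0$. In particular, $(z_n)$ is bounded.

For (iii), we first check that $c_nu_n\to0$. This is already known if $(c_n)$ is bounded. In general, add \eqref{eq:key} at step $n$ with $z=z_{n+2}$ to \eqref{eq:key} at step $n+1$ with $z=z_{n+1}$. The gaps cancel, and with $h=z_{n+2}-z_{n+1}$ we get
\[
2\langle w_{n+2}-w_{n+1},h\rangle_{n+1}\le s_n+\|h\|_n^2+(\delta_n+\delta_{n+1})\|u_{n+1}\|^2.
\]
The left side is $s_{n+1}+\|h\|_{n+1}^2-\frac\tau2\|Lx_{n+2}-2Lx_{n+1}+Lx_n\|^2$, and $\|h\|_n^2-\|h\|_{n+1}^2=\delta_n\|u_{n+1}\|^2$. Hence
\begin{equation}\label{eq:residual}
s_{n+1}\le s_n+K\big(\|u_n\|^2+\|u_{n+1}\|^2\big)
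\end{equation}
for some constant $K$. Multiply by $c_{n+1}$. Since $c_n\|u_n\|^2\le s_n$, and since $c_{n+1}-c_n$ and $c_{n+1}/c_n$ are bounded, there is a constant $K'$ with
\[
c_{n+1}s_{n+1}\le c_ns_n+K'(s_n+s_{n+1}).
\]
The last term is summable, so $(c_ns_n)$ converges. Its limit is $0$, because $c_n=O(n)$ and $\sum s_n<\infty$. Thus $\|c_nu_n\|^2\le c_ns_n\to0$.

The right side of \eqref{eq:key} now tends to $0$ for each $z\in D$. By lower semicontinuity and \eqref{eq:saddle}, every cluster point of $(z_n)$ lies in $S$. If $z=(x,y)$ and $z'=(x',y')$ are two of them, then
\[
\|z-w_n\|_n^2-\|z'-w_n\|_n^2=c_n\langle x-x',x+x'-2x_n\rangle+\tfrac1{2\tau}\langle y-y',y+y'-2p_n\rangle
\]
has a finite limit $\lambda$. Along a subsequence with $w_n\to z'$, the first inner product is eventually nonnegative, so $\lambda\ge c\|x-x'\|^2+\frac1{2\tau}\|y-y'\|^2$. Exchanging $z$ and $z'$ gives the same lower bound for $-\lambda$. Hence $z=z'$, and the bounded sequence $(z_n)$ converges to a point of $S$.
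\end{proof}

\begin{remark}\label{rem:bounded}
Unless $a_n\to+\infty$, assertion (iii) holds without the hypothesis $a_n-a_{n+1}\to0$, and its proof reduces to the following. Choose $(n_k)$ such that $c_{n_k}\to\liminf c_n<+\infty$ and $w_{n_k}\to\hat z$ for some $\hat z$. Then $z_{n_k+1}\to\hat z$, $c_{n_k}u_{n_k}\to0$ and $\limsup\delta_{n_k}\le0$, so \eqref{eq:key} gives $\hat z\in S$. The nonincreasing sequence $\|\hat z-w_n\|_n$ tends to $0$ along $(n_k)$, and therefore $z_n\to\hat z$.
\end{remark}

\begin{remark}
Let $X,Y$ be arbitrary Hilbert spaces, and suppose that $f$ is weakly sequentially lsc and $a_n-a_{n+1}\to0$. Then $G(\cdot,z)$ is weakly sequentially lsc. The proof of (iii), read with weak cluster points, shows that $(x_n,y_n)$ converges weakly to a saddle point.
\end{remark}

\section{Fully $\Ph$-Setting}\label{sec:full}
Now let $f,g:X\to(-\infty,+\infty]$ both be proper and $\Ph$-convex. Identify $\Ph$ with the Hilbert space $Y=\R\times X$ and put $A(x)=(-\|x\|^2,x)$, so that $y\in\Ph$ takes the value $\langle A(x),y\rangle$ at $x$. The Lagrangian of \cite[Section 4]{BT} is
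\[
\Lag(x,y)=f(x)+\langle A(x),y\rangle-g_\Phi^*(y),\qquad g_\Phi^*(y)=\sup_{x\in X}\big[\langle A(x),y\rangle-g(x)\big].
\]
The function $g^*_\Phi$ is convex and lsc, and \cite[Algorithm 2]{BT} is Algorithm \ref{alg} with $A$ and $g_\Phi^*$ in place of $L$ and $g^*$.

\begin{theorem}[{\cite[Theorem 4.1-ii, iii]{BT}}]
Suppose that this Lagrangian has a saddle point, that $\sigma\tau<1$, and that the iterates satisfy
\begin{equation}\label{eq:full}
(\forall n\in\N)\qquad\frac{1+2\sigma a_n}{\sqrt{\sigma\tau}}\ge1+(\|x_n\|+\|x_{n+1}\|)^2.
\end{equation}
Then $(x_n,y_n)_{n\in\N}$ is bounded. If moreover $X$ is finite dimensional and $a_n-a_{n+1}\to0$, it converges to a saddle point.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:main} uses three properties of $L$: its continuity, the first inequality in \eqref{eq:error}, and the bound $\|Lx_{n+1}-Lx_n\|=O(\|u_n\|)$, which enters only in \eqref{eq:residual}. The map $A$ is continuous. With $\theta=\sqrt{\sigma\tau}$, condition \eqref{eq:full} gives $c_n\ge\theta/(2\sigma)>0$ and
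\[
\tfrac\tau2\|A(x_{n+1})-A(x_n)\|^2\le\tfrac\tau2\big(1+(\|x_n\|+\|x_{n+1}\|)^2\big)\|u_n\|^2\le\theta c_n\|u_n\|^2.
\]
So \eqref{eq:error} holds and the iterates are bounded. The first inequality of the same display then gives the third property.
\end{proof}

\section{Examples}\label{sec:ex}
In this section $X=Y=\R$, $g=0$ and $y_0=0$. Thus $g^*$ is the indicator function of $\{0\}$, and $y_n=0$ for all $n$. Recall that \eqref{eq:step} is equivalent to \eqref{eq:primal}.

\begin{example}[Unbounded parameters]
For $f(x)=x^2$, the proximal minimizer $x_{n+1}$ satisfies \eqref{eq:primal} exactly when $\delta_n\ge-1$. So $a_n=\sqrt n$ is allowed in Theorem \ref{thm:main}-(iii), and its hypotheses do not force $(a_n)$ to be bounded.
\end{example}

The other two examples use $f(x)=xe^{-x}$ for $x\ge0$ and $f(x)=+\infty$ for $x<0$. Since $e^{-x}\ge e^{-t}(1+t-x)$, we have for all $t\ge0$ and $x\in\R$
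\begin{equation}\label{eq:minorant}
f(x)\ge e^{-t}x(1+t-x)=f(t)-(t-1)e^{-t}(x-t)-e^{-t}(x-t)^2.
\end{equation}
These minorants, together with $x\mapsto-Mx$ for $M>0$, show that $f$ is $\Ph$-convex and that $\dom\sub f=\dom f$. As $f$ is nonnegative and lsc, all proximal subproblems with positive weight have solutions. For every $L$ we have $S=\{(0,0)\}$. Hence all of \cite[Assumption 3.2]{BT} holds.

\begin{example}[The case $L=0$]\label{ex:zero}
Let $L=0$, $x_n=n+4$ and $c_n=\frac12(n+4)e^{-n-5}$. With $t=x_{n+1}\ge5$,
\[
2c_nu_n=(t-1)e^{-t},\qquad\delta_n=\tfrac12(t-1-t/e)\,e^{-t}\ge e^{-t},
\]
so \eqref{eq:minorant} implies \eqref{eq:primal}. This is therefore a run of Algorithm \ref{alg} in which $1+2\sigma a_n>0=\theta$ and $(a_n)$ converges, while $x_n\to+\infty$. The condition $c>0$ cannot be omitted from (ii) or (iii).
\end{example}

\begin{example}[The choice of $a_{n+1}$]\label{ex:step}
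Let $L=1$, $\sigma=\tau=\frac12$, $a_n=0$ and $x_0=1$. The function $f(x)+(x-1)^2$ is convex, since $f''\ge-2$ on $[0,+\infty)$, and is stationary at $1$. So the constant sequence $x_n=1$ solves every proximal subproblem. Yet $(1,0)\notin S$, and assertion (i) at $(x,y)=(0,0)$ would read $-(N+1)/e\ge0$. The primal step must therefore be understood as \eqref{eq:step}, and not as a minimization with freely chosen parameters.
\end{example}

\begin{thebibliography}{99}
\bibitem{ALN} M. M. Alves, D. A. Lorenz and E. Naldi. A general framework for inexact splitting algorithms with relative errors and applications to Chambolle-Pock and Davis-Yin methods. arXiv:2407.05893 (2024).

\bibitem{BLT} E. Bednarczuk, D. Lorenz and T. H. Tran. Proximal algorithms for a class of abstract convex functions. arXiv:2402.17072 (2024).

\bibitem{BT} E. Bednarczuk and T. H. Tran. Primal-dual algorithms for abstract convex functions with respect to quadratic functions. arXiv:2601.07076 (2026).

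\bibitem{CP} A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision} 40 (2011), 120--145.

\bibitem{CV} P. L. Combettes and B. C. V\~u. Variable metric quasi-Fej\'er monotonicity. \emph{Nonlinear Anal.} 78 (2013), 17--31.

\bibitem{HY12} B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. \emph{SIAM J. Imaging Sci.} 5 (2012), 119--149.

\bibitem{HY15} B. He and X. Yuan. On non-ergodic convergence rate of Douglas-Rachford alternating direction method of multipliers. \emph{Numer. Math.} 130 (2015), 567--577.

\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter. Iteration-complexity of block-decomposition algorithms and the alternating direction method of multipliers. \emph{SIAM J. Optim.} 23 (2013), 475--507.

\bibitem{Op} Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. \emph{Bull. Amer. Math. Soc.} 73 (1967), 591--597.

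\bibitem{SS} M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.} 7 (1999), 323--345.

\bibitem{TCP} G. Tapia-Riera, C. Castera and N. Papadakis. On the Chambolle-Pock method for weakly convex-strongly concave problems. arXiv:2612.33527 (2026).
\end{thebibliography}
\end{document}
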